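# A Grid Number Characterizes the Server Data Needed in Federated Learning with Missing Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

When some clients never take part in federated learning (FL), whole labels can be absent from the training data. Server-assisted federated learning (SA-FL) responds by giving the server a small sample from the population. A server with order $d/\epsilon$ examples could learn a class of VC dimension $d$ alone, so the value of SA-FL depends on how far below this number the clients let it go. We determine this for every hypothesis class.

We introduce the *grid number* $g$ of a class, which can be any integer between $0$ and $d$. When a label is missing and client data are plentiful, $\Theta((g+\log(1/\delta))/\epsilon)$ server examples are necessary and sufficient, and none are needed if $g=0$. The server's examples need not be labeled. For finite amounts of client data, we give a combinatorial formula for the minimax error of every class, tight up to logarithmic factors. These results also determine the number of unlabeled examples needed in positive-unlabeled learning. We extend them to several missing labels, to label noise, and to arbitrary absent clients when the model may abstain.

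## 1 Introduction

Federated learning (McMahan et al., 2017) trains a model on data held by many clients. Some clients never participate, and when data are partitioned by label, their labels never appear in training. A common remedy is to keep a small population sample at the server (Zhao et al., 2018).

Yang et al. (2024) studied this remedy through PAC learning. They showed that FL can fail under incomplete participation. They also bounded the error of SA-FL under an assumption that ties excess errors on the training distribution to those on the population. In their experiments, each client holds a few labels, some clients are removed, and as few as 50 server examples give a large gain.

This leaves open how large the server's dataset must be. If the absent clients are arbitrary and the model must answer everywhere, the usual hard instance for VC dimension can be placed entirely on the absent clients, and the other clients do not help at small error. A saving is possible only in more specific settings, of which missing labels is the basic one. We ask three questions.

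> **(Q1)**: When a label is missing, which part of the learning problem remains however much data the clients have?

> **(Q2)**: For a given class, what error is achievable with $n_S$ client examples and $n_T$ server examples?

> **(Q3)**: Which algorithm achieves it, and does it need labels at the server?

Our contributions are as follows.

- We define the grid number $g$ and prove that it characterizes the server's sample complexity up to universal constants. It can be far smaller than the VC dimension. For ReLU networks with $W$ parameters, $g\le W$ at every depth, while the VC dimension can be of order $W^2$.

- For every non-trivial class and all $n_S\ge 2n_T$, we show that the minimax error is, up to logarithmic factors,
$$\min_k\Big\{\frac{k}{n_T}+z_{k+1}(n_S)^{1/(k+1)}\Big\}.$$
Here $z_k(N)$ is the largest fraction of the $k$-subsets of $N$ points that can occur as the exact set of zeros of a hypothesis. We obtain corresponding characterizations for several missing labels, label noise, and abstention.

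- We give an algorithm, SACO (server-assisted containers), that attains the missing-label bounds from unlabeled server data. It outputs a classifier outside the class, and this is necessary. Empirical risk minimization (ERM) on the pooled data can need $\Omega(d/\epsilon)$ server examples even when $g=0$.

## 2 Related Work

Three lines of work are close to ours.

**1) Server Assistance and Transfer Learning:** The bounds of Yang et al. (2024), like those of Hanneke and Kpotufe (2019), transfer a small excess error from one distribution to another. With a missing label, the constant classifier is perfect on the clients' data and can be useless on the population. Our gain has a different source: the clients' data show which regions can be assigned to the missing label at little cost.

**2) Learning from Positive Examples:** Without a server, our model is positive-only learning (Natarajan, 1987). A class is improperly learnable in this model exactly when its finite intersections have finite VC dimension (Geréb-Graus, 1989; see also Kivinen, 1995). This is our case $g=0$. Ben-David et al. (2026) study the proper version.

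With unlabeled server data, our model is positive-unlabeled learning (Denis, 1998), where $\widetilde O(d/\epsilon)$ examples of each kind suffice (Liu et al., 2002). The closest result is by Mansouri and Ben-David (2025). They lower-bound the number of unlabeled examples through the *claw number*, the largest $k$ such that, on arbitrarily large sets, every $k$-subset is the set of zeros of a hypothesis. The grid number lies between the claw number and the VC dimension, and Section 5 shows that both gaps are unbounded. Thus neither earlier parameter characterizes the problem.

**3) Abstention and Containers:** Theorem 5 concerns the abstention model of Goldwasser et al. (2020), whose bounds use the VC dimension. Its case without server data is perfect selective classification (El-Yaniv and Wiener, 2010).

Our potential function is related to the shattering-probability potentials of Hanneke (2012) and Goel et al. (2023). Describing a set by a few of its points and a small superset is the idea of the container method (Balogh et al., 2015; Saxton and Thomason, 2015). We also use the standard arguments for sample compression (Littlestone and Warmuth, 1986) and online-to-batch conversion (Littlestone, 1989). Grids are a one-sided form of the patterns that define dp-rank in model theory (see Kaplan et al., 2013).

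## 3 PAC-Learnability of Federated Learning with a Missing Label

Let $\mathcal X$ be a countable instance space and $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ a class of VC dimension $d$. The population distribution $P$ is a mixture of all clients' distributions. The participating clients supply a labeled sample $S$ of $n_S$ i.i.d. points from their own mixture $D$. Independently, the server holds a sample $T$ of $n_T$ i.i.d. points from $P$.

A learner may be randomized and may output any classifier $\hat h$. Its error is $\mathcal R_P(\hat h)=P(\hat h\ne f)$, where $f$ is the target. The letters $c,C$ denote positive universal constants.

**Assumption 1 (Missing Label).** The target $f$ belongs to $\mathcal H$, $P(f=1)>0$, and $D=P(\cdot\mid f=1)$.

We call points with label $1$ positive and points with label $0$ negative. Unless stated otherwise, our lower bounds give the learner the labels of $T$, and our upper bounds do not use them. We call $\mathcal H$ *non-trivial* if two distinct hypotheses share a positive point. Otherwise one client example identifies $f$.

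**Definition 1 (Minimax Error and Server Sample Complexity).** Let $\mathcal E(n_S,n_T)$ be the infimum over learners of $\sup_{P,f}\mathbb E\,\mathcal R_P(\hat h)$. Let $n_T^*(\epsilon,\delta)$ be the least $n_T$ for which some finite $n_S$ and some learner guarantee $\mathbb P[\mathcal R_P(\hat h)>\epsilon]\le\delta$ for all $P,f$.

**Definition 2 (Grid Number).** A $k\times\ell$ *grid* consists of disjoint sets $G_1,\dots,G_k\subseteq\mathcal X$ of size $\ell$ with the following property. For every choice of $x_i\in G_i$, $i\in[k]$, some $h\in\mathcal H$ has exactly the zeros $x_1,\dots,x_k$ in $\bigcup_iG_i$. The *grid number* $g$ is the supremum of those $k\ge0$ for which a $k\times\ell$ grid exists for every $\ell$.

A $k\times2$ grid gives a shattered set of size $k$, so $g\le d$. If $d=\infty$, then $g=\infty$.

**Definition 3 (Zero-Set Density).** A set $J\subseteq[N]$ is a *zero set* of a sequence $(x_1,\dots,x_N)$ if $J=\{j:h(x_j)=0\}$ for some $h\in\mathcal H$. Repeated points are allowed. For $1\le k\le N$, let $z_k(N)$ be the maximum, over sequences, of the fraction of $k$-subsets of $[N]$ that are zero sets. Put
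$$\psi=\psi(n_S,n_T)=\min_{0\le k<n_S}\Big\{\frac{k}{n_T}+z_{k+1}(n_S)^{1/(k+1)}\Big\}.$$

Note that $\psi\le1$. As $n_S\to\infty$, $\psi$ tends to a limit of order $\min\{1,g/n_T\}$, by Lemma 1 in the appendix.

### 3.1 The Limits of Client Data

We first answer Q1.

**Theorem 1 (Impossibility Theorem).** *Under Assumption 1, the following hold.*

*(i) If $\mathcal H$ is non-trivial and $n_S\ge2n_T\ge2$, then $\mathcal E(n_S,n_T)\ge c\,\psi/\ln^2(2/\psi)$.*

*(ii) If $g\ge1$, $\epsilon\le1/1200$ and $\delta\le1/8$, then $n_T^*(\epsilon,\delta)\ge c\,(g+\ln(1/\delta))/\epsilon$.*

*Proof Sketch.* Hide the negative points in a random zero set, and spread the clients' data over the remaining positions. If every $k$-subset were a zero set, a small region would be very unlikely to cover the unseen negative points. Restricting to actual zero sets multiplies that probability by at most $1/z_k(N)$. Full proofs of all theorems are in Appendix A. ∎

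In particular, conventional FL, where $n_T=0$, is not PAC-learnable once $g\ge1$.

### 3.2 The Sample Complexity of SA-FL

Both lower bounds are attained, which answers Q2.

**Theorem 2 (Generalization Error Bound for SA-FL).** *Under Assumption 1, for every non-trivial $\mathcal H$ and all $n_S\ge2n_T\ge2$, some learner that does not use the server's labels has expected error at most $C\psi\ln(2/\psi)$. Hence*
$$\frac{c\,\psi}{\ln^2(2/\psi)}\le\mathcal E(n_S,n_T)\le C\,\psi\ln(2/\psi).$$

**Theorem 3 (Server Sample Complexity).** *Under Assumption 1, let $\epsilon\le1/1200$ and $\delta\le1/8$. If $g=0$, then $n_T^*(\epsilon,\delta)=0$. Otherwise,*
$$n_T^*(\epsilon,\delta)=\Theta\Big(\frac{g+\ln(1/\delta)}{\epsilon}\Big),$$
*with universal constants, whether or not the server's examples are labeled.*

A server working alone needs $\Omega(d/\epsilon)$ labeled examples (Ehrenfeucht et al., 1989). So when $1\le g\ll d$, there is a wide range of server sizes in which neither the server nor the clients can learn alone, but together they can.

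The experiments of Yang et al. (2024) have several missing labels. To cover this case, let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ have finite Natarajan dimension. Split the finite set $\mathcal Y$ into covered labels $\mathcal Y_c$ and absent labels $\mathcal Y_a$, and let $D=P(\cdot\mid f\in\mathcal Y_c)$.

To define grids and zero sets here, attach a fixed covered label to each point. A hypothesis must take absent labels on the selected points and the attached labels on the others. Let $d_a$ be the largest size of a set on which all patterns in two fixed absent labels are realized by hypotheses that share one example $(x_0,y_0)$ with $y_0\in\mathcal Y_c$.

**Corollary 1 (Several Missing Labels).** *With labeled server data,*
$$\lim_{n_S\to\infty}\mathcal E(n_S,n_T)=\Theta\big(\min\{1,(g+d_a)/n_T\}\big),$$
*with constants that depend only on $|\mathcal Y|$.*

We now return to two labels. The next result shows that label noise acts as a cap on the useful amount of client data.

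**Theorem 4 (Label Noise).** *Let $\mathcal H$ be non-trivial and $0<\nu\le1/4$. Let $P$ range over distributions on $\mathcal X\times\{0,1\}$ with $P(y=1)\ge1/2$ for which some $f\in\mathcal H$ has error at most $\nu$. Suppose the learner knows $\nu$ and the law $D$ of $x$ given $y=1$. Put*
$$\psi_\nu=\min_{k\ge0}\Big\{\frac k{n_T}+z_{k+1}\big(\lceil(k+1)/\nu\rceil\big)^{1/(k+1)}\Big\}.$$
*Then the minimax value of $\mathbb E\,P(\hat h(x)\ne y)$ lies between $c(\nu+\psi_\nu/\ln^2(2/\psi_\nu))$ and $C(\nu+\psi_\nu\ln(2/\psi_\nu))$.*

Finally, we allow arbitrary absent clients. Let $P=\omega D+(1-\omega)U$, where $D$, $U$ and $\omega\in(0,1]$ are arbitrary and labels come from some $f\in\mathcal H$. The model may abstain, and its loss is
$$L=P(\hat h\text{ outputs a wrong label})+D(\hat h\text{ abstains}).$$
Such a model abstains on at most a $1-\omega+L$ fraction of the population.

For $b:\mathcal X\to\{0,1\}$, let $\mathcal H_b=\{\mathbf 1[h=b]:h\in\mathcal H\}$. Define $z_k^\pm$ by maximizing $z_k$ over the classes $\mathcal H_b$, and define $\psi^\pm$ from it. Let $g^\pm$ be the supremum of those $k$ such that, for every $\ell$, some $\mathcal H_b$ has a $k\times\ell$ grid.

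**Theorem 5 (Arbitrary Absent Clients).** *Suppose two distinct hypotheses agree at some point. For the loss $L$, Theorem 3 holds with $g^\pm$ in place of $g$, for labeled or unlabeled server data. With labeled server data, the displayed bounds of Theorem 2 hold with $\psi^\pm$ in place of $\psi$.*

**Remark 1.** Theorem 3 allows any finite $n_S$, and the required value can be very large. Theorem 2 gives the saving available at each particular $n_S$.

## 4 The SACO Algorithm for SA-FL

We now turn to Q3. The learner does not have to identify the negative region. It is enough to cover that region by a set of small $D$-measure.

Let $\mathcal B$ be a nonempty family of subsets of $\mathcal X$, and let $y_1,\dots,y_m$ be points. A *face* is a finite set contained in some member of $\mathcal B$. For a face $A$, define
$$\rho_t(A)=\max_{B\in\mathcal B,\ B\supseteq A}\big|\{j\le t:y_j\in B\}\big|,\qquad \Phi(A)=\frac1m\sum_{t=0}^{m-1}\rho_t(A).$$
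Put $K=\rho_m(\emptyset)$. The *container* of $A$ is
$$Z(A)=\big\{x:\ A\cup\{x\}\text{ is a face and }\Phi(A\cup\{x\})>\Phi(A)-\tfrac12\big\}.$$

**Algorithm 1: SACO.** The inputs are $S$, the points of $T$, and an integer $m\ge1$.

1. Hold out $m$ client points $y_1,\dots,y_m$. Call the remaining client sample $S_0$.
2. Let $\mathcal B=\{h^{-1}(0):h\in\mathcal H,\ h=1\text{ on }S_0\}$, and compute $K$.
3. Form $Z(A)$ for every face $A\subseteq T$ with $|A|\le2K$.
4. *Option I:* let $Z$ be a container that holds the most points of $T$, counted with multiplicity. *Option II:* let $Z$ be the union of the containers.
5. Predict $0$ on $Z$ and $1$ elsewhere.

Thus $K$ is the largest number of held-out client points that a hypothesis can reject while accepting all of $S_0$. The next result holds for any set family.

**Theorem 6 (Container Theorem).** *Fix $\mathcal B$, and draw $y_1,\dots,y_m$ i.i.d. from $D$.*

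*(a) Let $B\in\mathcal B$. Start from $A=\emptyset$ and repeatedly add a point of $B\setminus Z(A)$. At most $2K$ additions are possible. In particular, every $B'\subseteq B$ lies in $Z(A)$ for some $A\subseteq B'$ with $|A|\le2K$.*

*(b) For every fixed face $A$ and every $u>0$,*
$$\mathbb P\big[D(Z(A))>4(K+u)/m\big]\le e^{-u}.$$

*Proof Sketch.* A point outside the container lowers $\Phi$ by at least $1/2$. A point inside it can be covered at no cost for most values of $t$. If such a point arrives as $y_{t+1}$, the count $\rho$ increases, and it can increase only $K$ times. ∎

Write $\varphi(a)=a\ln(e^2n_T/a)$, with $\varphi(0)=0$.

**Theorem 7 (Error of SACO).** *Under Assumption 1, the following hold.*

*(i) With Option I and $m=n_T$, for every $u>0$, with probability at least $1-6e^{-u}$,*
$$\mathcal R_P(\hat h)\le 66\,(\varphi(2K)+u)/n_T.$$

*(ii) For $1\le r\le m$,*
$$\mathbb E\binom Kr\le\binom mr z_r(|S_0|+r),\qquad \mathbb E K\le r-1+m\,z_r(|S_0|+r)^{1/r}.$$

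**Remark 2.** The number $K$ depends only on client data. The bound in (i) can therefore be evaluated before any server example is collected.

**Remark 3.** Each $\rho_t(A)$ is a weighted ERM problem over $\mathcal H$. If $T$ is labeled, the procedure in Theorem 6(a) finds a container for its negative points with polynomially many ERM calls. With unlabeled data, step 3 enumerates subsets. We make no claim about communication or privacy.

## 5 Examples

**1) Neural networks.** Suppose $\mathcal H$ realizes $O(N^W)$ patterns on $N$ points. A $k\times\ell$ grid requires $\ell^k=O((k\ell)^W)$, so $g\le g^\pm\le W$. This growth bound holds for any fixed architecture with $W$ parameters and piecewise polynomial activations (Goldberg and Jerrum, 1995). Thus $O(W/\epsilon)$ unlabeled server examples suffice at constant confidence. Deep ReLU networks can have VC dimension $\Omega(W^2)$ (Bartlett et al., 2019), so a server alone can need $\Omega(W^2/\epsilon)$ labeled examples.

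**2) Every value of $g$ occurs.** Fix $0\le k\le d$. Let $\mathcal X$ be the disjoint union of $d-k$ special points and $\mathbb N$. Allow any zeros among the special points and at most $k$ zeros in $\mathbb N$. The VC dimension is $d$ and $g=k$.

Here $K$ is at most $k$ plus the number of held-out special points that do not occur in $S_0$. Hence $\mathbb EK\le k+md/|S_0|$. For $k\ge1$, Theorem 7 gives expected error $\widetilde O(k/n_T+d/n_S)$. The saving therefore already appears with $\widetilde O(d/\epsilon)$ client examples.

**3) The claw number is too small.** Take $k$ disjoint infinite blocks, and require exactly one zero in each. Then $g=k$. Two points of one block are never both zeros, so the claw number is $1$.

**4) Halfspaces allow only a constant saving.** For distinct integers $t_1,\dots,t_k$, the polynomial $\prod_i(t-t_i)^2-1/2$ is negative at exactly these integers. Using the points $(t,t^2,\dots,t^p)$ gives $g\ge\lfloor p/2\rfloor$ for halfspaces in dimension $p$.

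**5) Pooled ERM is not enough.** Let $\mathcal H$ consist of the functions on $\{0,\dots,2d\}$ that equal $1$ at $0$ and have exactly $d$ zeros. The domain is finite, so $g=0$. Choose $f$ uniformly, put mass $1-\gamma$ at $0$, and spread mass $\gamma$ over the zeros of $f$.

If $n_T\le d/(4\gamma)$, then with probability at least $1/2$ the server sees at most $d/2$ zeros. A member of $\mathcal H$ chosen from these data covers each unseen zero with probability at most $2/3$. Its expected error is therefore at least $\gamma/12$. So every learner with output in $\mathcal H$ needs $\Omega(d/\epsilon)$ server examples for expected error $\epsilon$.

## 6 Conclusion

When incomplete participation removes a label, plentiful client data reduce the server's sample complexity from order $d/\epsilon$ to order $g/\epsilon$, and no further. At finite sample sizes, the density of zero sets determines the error up to logarithmic factors. We have not closed that logarithmic gap. It also remains open to make SACO communication-efficient, and to determine the finite-sample error in Theorem 5 when the server's data are unlabeled.

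## Appendix A: Proofs

### A.1 Auxiliary Lemmas

**Lemma 1 (Zero Sets and Grids).**

*(a) $z_k(N)$ is non-increasing in $N$.*

*(b) If $2k\le N\le N'\le8N$, then $z_k(N')\ge32^{-k}z_k(N)$.*

*(c) If $1\le k\le g$, then $z_k(N)\ge e^{-k}$ for all $N\ge k$. If $k>g$, then $z_k(N)\to0$ as $N\to\infty$.*

*Proof.* (a) A zero set remains a zero set in any subsequence that contains it. Average over subsequences of the shorter length.

(b) Take a sequence attaining $z_k(N)$. Some position belongs to at most a fraction $k/N\le1/2$ of its zero sets of size $k$. Append $N'-N$ copies of the point at that position. Every zero set that avoids the position remains a zero set. Finally, $\binom Nk/\binom{N'}k\ge16^{-k}$.

(c) Deleting rows of a grid leaves a grid. So if $k\le g$, then for every $\ell$,
$$z_k(k\ell)\ge\ell^k\Big/\binom{k\ell}k\ge k!/k^k\ge e^{-k}.$$
Part (a) gives the first claim.

For the second, we use the theorem of Erdős (1964). For fixed $k,\ell$ and $\eta>0$, every $k$-uniform hypergraph with sufficiently many vertices and edge density at least $\eta$ contains a complete $k$-partite hypergraph with parts of size $\ell$.

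Suppose $z_k(N)$ does not tend to $0$, and apply this theorem to the zero sets with any $\ell\ge2$. For any two positions in the parts, some edge contains one and not the other, so they carry distinct points. The parts therefore form a $k\times\ell$ grid, and $k\le g$. ∎

**Lemma 2 (Concentration).** *Let $\xi_1,\dots,\xi_n\in\{0,1\}$ be adapted random variables whose conditional means given the past are $p_t$. Each of the events*
$$\textstyle\sum_t p_t>2\big(\sum_t\xi_t+u\big),\qquad \sum_t\xi_t>2\sum_t p_t+u$$
*has probability at most $e^{-u}$.*

*Proof.* A Bernoulli variable of mean $p$ satisfies $\mathbb Ee^{-\xi}\le e^{-p/2}$ and $\mathbb Ee^{\xi}\le e^{2p}$. Hence $\exp\sum_t(p_t/2-\xi_t)$ and $\exp\sum_t(\xi_t-2p_t)$ have mean at most $1$. Apply Markov's inequality. ∎

**Lemma 3 (Hidden Zero Set).** *Suppose $z_k(N)\ge\alpha^k$ with $0<\alpha\le1/e$. Put $\theta=1/(4\ln(1/\alpha))$ and $\beta=\alpha/200$. Assume $k\le\beta N$ and $n_S+n_T\le N/2$. Then for every $\gamma\in(0,1/2]$ and every learner, some instance satisfies*
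$$\mathbb P\big[\mathcal R_P(\hat h)>\min\{\beta/2,\gamma\theta\}\big]\ge\tfrac12\,\mathbb P[\mathrm{Bin}(n_T,\gamma)\le\theta k].$$

*Proof.* Fix a sequence $x_1,\dots,x_N$ attaining $z_k(N)$. For any $k$-set $Y\subseteq[N]$, define the following experiment.

- A positive example is $x_j$, with $j$ uniform in $[N]\setminus Y$.
- A negative example is $x_j$, with $j$ uniform in $Y$.
- Client examples are positive. Each server example is negative with probability $\gamma$.

If $Y$ is a zero set, this instance satisfies Assumption 1. Define the learner arbitrarily on inputs that no valid instance produces.

Let $Z=\{j:\hat h(x_j)=0\}$. The error is
$$(1-\gamma)\frac{|Z\setminus Y|}{N-k}+\gamma\frac{|Y\setminus Z|}{k}.\tag{1}$$
Call the outcome *good* if $|Z\setminus Y|\le\beta N$ and $|Y\setminus Z|\le\theta k$. Otherwise (1) exceeds $\min\{\beta/2,\gamma\theta\}$. The server's label sequence has the same law for every $Y$. Condition on any such sequence with at most $\theta k$ negative labels.

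First let $Y$ be uniform among *all* $k$-sets. Condition also on the sampled positions and the learner's randomness, which fixes $Z$. All sets $Y$ consistent with the observations have equal likelihood. So the unseen part of $Y$ is a uniform subset, of known size, of the at least $N/2$ unseen positions.

A good outcome requires $|Z|\le\beta N+k\le2\beta N$. It also requires $Z$ to contain at least $(1-2\theta)k$ unseen elements of $Y$. We have $\theta\le1/4$ and $\alpha^{-2\theta}=\sqrt e$. A union bound over these elements shows that a good outcome has probability at most
$$2^k(4\beta)^{(1-2\theta)k}\le\big(2\alpha\sqrt{e/50}\big)^k\le(\alpha/2)^k.$$

Now let $Y$ be uniform among the zero sets of size $k$. They form at least a fraction $\alpha^k$ of all $k$-sets. A good outcome therefore has probability at most $2^{-k}\le1/2$. Average over label sequences, and then fix a worst $Y$. ∎

### A.2 Proof of Theorem 1

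(i) Put $c_0=1/3200$.

Suppose first that $c_0\psi n_S\le1$. Take two hypotheses that are both positive at $x_0$ and differ at $x_1$. Put mass $p=1/(4n_S)$ on $x_1$ and the rest on $x_0$. Under either target, all examples equal $x_0$ with probability at least $1/2$. On that input, the learner errs at $x_1$ with probability at least $1/2$ for one of the targets. Its expected error is at least $p/4\ge c_0\psi/16$.

Otherwise let $k=\lceil c_0\psi n_T\rceil$. Then $k\le n_T$ and $k\le2c_0\psi n_S$. Since $(k-1)/n_T\le\psi/2$, the definition of $\psi$ gives $z_k(n_S)\ge(\psi/2)^k$. By Lemma 1(b), $z_k(8n_S)\ge(\psi/64)^k$.

Apply Lemma 3 with $N=8n_S$, $\alpha=\psi/64$ and $\gamma=\theta k/(2n_T)$. Its conditions hold, since $\beta N=2c_0\psi n_S\ge k$. Markov's inequality gives $\mathbb P[\mathrm{Bin}(n_T,\gamma)\le\theta k]\ge1/2$. So with probability at least $1/4$, the error exceeds
$$\min\{\psi/25600,\ c_0\theta^2\psi/2\},\qquad\text{where }\theta=\frac1{4\ln(64/\psi)}.$$

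(ii) Fix $n_S$, $n_T$ and a finite $k$ with $1\le k\le g$. By Lemma 1(c), Lemma 3 applies with $\alpha=1/e$, $\theta=1/4$, $\gamma=4\epsilon$ and $N$ large. Since $\epsilon\le\beta/2$,
$$\mathbb P[\mathcal R_P(\hat h)>\epsilon]\ge\tfrac12\mathbb P[\mathrm{Bin}(n_T,4\epsilon)\le k/4].$$
The right side is at least $1/4$ if $n_T\le k/(32\epsilon)$. It is always at least $\frac12(1-4\epsilon)^{n_T}\ge\frac12e^{-8\epsilon n_T}$. Failure probability $\delta\le1/8$ therefore requires both $n_T>k/(32\epsilon)$ and $n_T\ge\ln(1/(2\delta))/(8\epsilon)$. ∎

### A.3 Proof of Theorem 6

(a) Every set reached is contained in $B$, so it is a face. Each addition lowers $\Phi$ by at least $1/2$, and $0\le\Phi\le K$. For the last claim, add only points of $B'$, and stop when none lies outside the container.

(b) For $0\le t<m$, let
$$W_t=\{x:A\cup\{x\}\text{ is a face and }\rho_t(A\cup\{x\})=\rho_t(A)\}.$$
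This set depends only on $y_1,\dots,y_t$. If $y_{t+1}\in W_t$, then some member of $\mathcal B$ contains $A$, the point $y_{t+1}$, and $\rho_t(A)$ of the first $t$ points. In that case $\rho_{t+1}(A)=\rho_t(A)+1$. Therefore
$$\sum_t\mathbf 1[y_{t+1}\in W_t]\le\rho_m(A)\le K.$$
By Lemma 2, $\sum_tD(W_t)\le2(K+u)$ with probability at least $1-e^{-u}$.

If $x\in Z(A)$, the nonnegative integers $\rho_t(A)-\rho_t(A\cup\{x\})$ have average below $1/2$. More than half of them are zero, so $x$ lies in more than $m/2$ of the sets $W_t$. Hence $D(Z(A))\le\frac2m\sum_tD(W_t)$. ∎

### A.4 Proof of Theorem 7

(i) Write $n=n_T$ and condition on $S_0$. Then $\mathcal B$ is fixed and contains $B^*=f^{-1}(0)$.

The function $\varphi$ is increasing and concave on $[0,2n]$, and $\varphi(a)\ge a$ there. Put $\Lambda=\varphi(2K)+u$, so that $2K\le\Lambda$. For $I\subseteq[n]$, let $T_I$ be the set of server points indexed by $I$, and put $u_I=\varphi(|I|)+u$. Since $\binom na\le e^{\varphi(a)-a}$, we have $\sum_Ie^{-u_I}\le2e^{-u}$.

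For each $I$ such that $T_I$ is a face, write $Z_I=Z(T_I)$ and apply three tail bounds with parameter $u_I$. First apply Theorem 6(b), conditionally on $T$. Then condition on the held-out points and the server examples indexed by $I$. Apply Lemma 2 to the other server examples, once for positive examples in $Z_I$ and once for negative examples outside $Z_I$.

With probability at least $1-6e^{-u}$, every such $I$ with $|I|\le2K$ satisfies
$$D(Z_I)\le4(K+\Lambda)/n\le6\Lambda/n,\tag{2}$$
$$\#\{\text{positive examples of }T\text{ in }Z_I\}\le|I|+2nD(Z_I)+\Lambda\le14\Lambda,\tag{3}$$
$$(n-|I|)\,P(x\text{ negative},\,x\notin Z_I)\le2\big(\#\{\text{negative examples of }T\text{ outside }Z_I\}+\Lambda\big).\tag{4}$$
In (3) we used $P(x\text{ positive},\,x\in Z_I)\le D(Z_I)$.

By Theorem 6(a), one of the containers holds all negative examples of $T$. The selected container holds at least as many points of $T$. So the number of negative examples it misses is at most the number of positive examples it holds, which is at most $14\Lambda$.

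If $\Lambda\le n/2$, then $n-|I|\ge n/2$, and (4) bounds the uncovered negative mass by $60\Lambda/n$. Adding (2) gives error at most $66\Lambda/n$. If $\Lambda>n/2$, the claimed bound exceeds $1$.

(ii) Fix $r$ held-out positions. Their points form a face exactly when these positions form a zero set of the sequence consisting of them and $S_0$. That sequence is i.i.d., so by exchangeability this has probability at most $z_r(|S_0|+r)$. At least $\binom Kr$ sets of $r$ held-out positions give faces. This proves the first inequality.

Multiplying it by $r!$ gives $\mathbb E(K-r+1)_+^r\le m^rz_r(|S_0|+r)$. Jensen's inequality gives the second. ∎

### A.5 Proof of Theorem 2

Let $k$ attain the minimum that defines $\psi$.

If $k=0$, use the *closure rule*: predict $0$ at $x$ whenever some hypothesis consistent with $S$ does. It never errs on a negative point. By exchangeability and Lemma 1(a), its expected error under $D$ is at most $z_1(n_S+1)\le z_1(n_S)=\psi$.

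If $k\ge1$, then $1/n_T\le\psi$. Use Option I with $m=n_T$. We claim that $\mathbb EK\le32n_T\psi$. If $k\ge m$, this follows from $K\le m\le k$. Otherwise $r=k+1$ satisfies $2r\le|S_0|+r\le n_S\le8(|S_0|+r)$. Theorem 7(ii) and Lemma 1(b) then give
$$\mathbb EK\le k+32\,n_Tz_{k+1}(n_S)^{1/(k+1)}\le32n_T\psi.$$

Integrate Theorem 7(i) over $u$, and use the concavity of $\varphi$ and $K\le n_T$. This yields
$$\mathbb E\mathcal R_P(\hat h)\le C\,\frac{\varphi(2\mathbb EK)+1}{n_T}\le C'\psi\ln(2/\psi)$$
for a universal constant $C'$. The lower bound is Theorem 1(i). ∎

### A.6 Proof of Theorem 3

The lower bound, including the case $g=\infty$, is Theorem 1(ii). If $g=0$, the closure rule has expected error at most $z_1(n_S)$, which tends to $0$ by Lemma 1(c).

Let $1\le g<\infty$. Put
$$u=\ln(3/\delta),\qquad n=n_T=\lceil4(2g+u)/\epsilon\rceil,\qquad Q=(n+1)^{2g}.$$
Use Option II with $m\ge8Q(g+u+\ln Q)/\epsilon$. By Theorem 7(ii),
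$$\mathbb P[K>g]\le\binom m{g+1}z_{g+1}(|S_0|+g+1).$$
By Lemma 1(c), this is at most $\delta/3$ once $|S_0|$ is large enough, uniformly over $P$ and $f$.

*Positive points.* There are at most $Q$ subsets of $T$ of size at most $2g$. Apply Theorem 6(b) with parameter $u+\ln Q$ to each one that is a face. Outside an event of probability $\delta/3$, the inequality $K\le g$ then implies
$$D(Z)\le4Q(g+u+\ln Q)/m\le\epsilon/2.$$

*Negative points.* Condition on client data with $K\le g$, and let $B^*=f^{-1}(0)$. For the analysis only, scan the server points $x_1,\dots,x_n$, starting from $A_0=\emptyset$. Set $A_i=A_{i-1}\cup\{x_i\}$ if $x_i\in B^*\setminus Z(A_{i-1})$, and $A_i=A_{i-1}$ otherwise.

By Theorem 6(a), there are at most $2K$ additions. So every $Z(A_i)$ is part of the output $Z$. The conditional probability of an addition at step $i$ is
$$p_i=P(B^*\setminus Z(A_{i-1}))\ge P(B^*\setminus Z).$$
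By Lemma 2, with probability at least $1-\delta/3$,
$$P(B^*\setminus Z)\le\frac1n\sum_ip_i\le\frac{2(2g+u)}n\le\frac\epsilon2.$$
A union bound over the three failure events completes the proof. ∎

The same scan gives $\mathbb E\sum_ip_i\le2g$ when $K\le g$. So for any fixed $n_T\ge1$, taking $m$ and then $|S_0|$ large gives
$$\lim_{n_S\to\infty}\mathcal E(n_S,n_T)\le2g/n_T.\tag{5}$$

### A.7 Proof of Corollary 1

*Upper bound.* Lemma 1(c) and Theorem 7(ii) hold for the multiclass definitions, with each point carrying its covered label. Run Option II with
$$\mathcal B=\{h^{-1}(\mathcal Y_a):h\text{ is consistent with }S_0\}.$$
By the proof of (5), this decides whether $f(x)\in\mathcal Y_a$ with limiting expected error at most $2g/n_T$.

To choose a label within a group, we use the one-inclusion predictor (Haussler et al., 1994). For any finite sequence and any family of binary patterns on it of VC dimension $v$, it makes at most $v$ leave-one-out mistakes on each pattern in the family.

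For each pair of absent labels, apply this predictor to the test point and the server examples that have those labels. Use the patterns realized by hypotheses that agree with the first client example. By exchangeability, the probability that the test point has one of the two labels and is mispredicted is at most $d_a/(n_T+1)$. Predict a label that wins all its pairwise comparisons, if there is one.

Treat the covered labels in the same way using client data. Their error tends to $0$ as $n_S\to\infty$. The limiting error is at most $(2g+|\mathcal Y|^2d_a)/n_T$.

*Lower bound.* If $g\ge1$, take a $k\times\ell$ grid with $k=\min\{g,n_T\}$ and $\ell$ large. Each choice of one point per row has a witnessing hypothesis, which gives a pattern in $\mathcal Y_a^k$. Keep the choices with the most common pattern. They form at least a fraction $(e|\mathcal Y_a|)^{-k}$ of all $k$-sets.

For these sets $Y$, the label of a position is determined by the position and by whether it lies in $Y$. So the proof of Lemma 3 applies with $\alpha=1/(e|\mathcal Y_a|)$ and $\gamma=\theta k/(2n_T)$. It gives expected error $\Omega(k/n_T)$.

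If $d_a\ge1$, spread mass $\gamma=\min\{1/2,d_a/(2n_T)\}$ over the set that defines $d_a$, and put the rest on $x_0$. Choose the pattern uniformly. The clients see only $(x_0,y_0)$, and each other point is unseen with probability at least $1/2$. The expected error is at least $\gamma/4$. ∎

### A.8 Proof of Theorem 4

*Upper bound.* Let $\mathcal B=\{h^{-1}(0):h\in\mathcal H,\ D(h=0)\le2\nu\}$. This family contains $f^{-1}(0)$.

Fix $r\ge1$ and put $N=\lceil r/\nu\rceil$. Suppose $r$ independent points from $D$ form a face, and fix a member of $\mathcal B$ that contains them. It avoids $N-r$ further independent points with probability at least $(1-2\nu)^{r/\nu}\ge e^{-4r}$. When it does, the first $r$ positions form a zero set. By exchangeability,
$$\mathbb P[r\text{ independent points form a face}]\le e^{4r}z_r(N).\tag{6}$$

If $k=0$ attains $\psi_\nu$, predict $0$ on $\bigcup\mathcal B$. By (6), the error is at most $\nu+e^4\psi_\nu$.

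Otherwise use Option I with this $\mathcal B$ and $m=n_T$ points drawn from $D$. The proof of Theorem 7(ii), with (6), gives $\mathbb EK\le e^4n_T\psi_\nu$. Inequalities (2)–(4) still hold, where positive and negative now refer to $y$.

Let $V$ be the number of server examples that $f$ misclassifies, so $\mathbb EV\le\nu n_T$. Some container holds all but at most $V$ negative examples. The selected one therefore misses at most $14\Lambda+V$ of them, and its error is at most $(66\Lambda+4V)/n_T$. Conclude as in A.5.

*Lower bound.* Put $k=\lceil\psi_\nu n_T/2\rceil$, $N=\lceil k/\nu\rceil$ and $\alpha=\psi_\nu/3$. Then $z_k(N)\ge\alpha^k$. Use the experiment of Lemma 3 with $\gamma=\theta k/(2n_T)$, but draw positive examples from all $N$ positions. Now $D$ does not depend on $Y$, and the hypothesis with zero set $Y$ has error at most $k/N\le\nu$.

The learner's error is $(1-\gamma)|Z|/N+\gamma|Y\setminus Z|/k$. Call an outcome good if $|Z|\le\beta N$ and $|Y\setminus Z|\le\theta k$. When $Y$ is uniform among all $k$-sets, its unseen part is uniform among the positions not seen with a negative label. There are at least $N-k\ge N/2$ of these. The counting in Lemma 3 is unchanged, and it gives expected error at least $\frac14\min\{\beta/2,\gamma\theta\}\ge c\psi_\nu/\ln^2(2/\psi_\nu)$.

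Finally, take a point that some hypothesis labels $1$, and give it label $0$ with probability $\nu$. Every classifier has error at least $\nu$ on this distribution. ∎

### A.9 Proof of Theorem 5

Lemma 1 holds for $z^\pm$ and $g^\pm$, by applying its proof to the classes $\mathcal H_b$.

*Lower bounds.* In Lemma 3, give position $j$ the label $b(x_j)$ if $j\notin Y$, and the opposite label if $j\in Y$. Let $D$ and $U$ be uniform on these two sets of positions, and let $\omega=1-\gamma$. Let $Z$ be the set of positions at which the model abstains or outputs $1-b(x_j)$. Then $L$ is at least (1), so Lemma 3 holds for $L$.

In the two-point argument of A.2, take $D=P$ and two hypotheses that agree at $x_0$ and differ at $x_1$. Abstaining at $x_1$ costs as much as an error there. The rest of A.2 is unchanged.

*Upper bounds.* Let $h_0$ be a hypothesis consistent with $S_0$, chosen as a function of $S_0$. Use
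$$\mathcal B=\big\{\{x:h(x)\ne h_0(x)\}:h\in\mathcal H\text{ is consistent with }S_0\big\}.$$
This family contains $B^*=\{f\ne h_0\}$. The model abstains on $Z$ and follows $h_0$ elsewhere, so
$$L=P(B^*\setminus Z)+D(Z).$$

Let $K_0$ be the largest number of held-out examples misclassified by a hypothesis consistent with $S_0$. Then $K\le2K_0$. Theorem 7(ii), applied to $\mathcal H_f$, bounds $K_0$ in terms of $z^\pm$.

The estimates of $D(Z)$ and $P(B^*\setminus Z)$ in A.6 use only $B^*\in\mathcal B$ and the bound on $K$. They use neither the server's labels nor any relation between $P$ and $D$. Using them with $2g^\pm$ in place of $g$ proves the sample complexity bound when $g^\pm\ge1$.

With labels, the server knows $T\cap B^*$. Take $m=n_T$, and use Theorem 6(a) to choose a container that holds this set. Apply (2) and (4), with "negative" meaning membership in $B^*$. They give $L\le10\Lambda/n_T$ with probability at least $1-6e^{-u}$. The calculation in A.5 then gives expected loss at most $C\psi^\pm\ln(2/\psi^\pm)$, provided some $k\ge1$ attains $\psi^\pm$.

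The remaining cases are that $k=0$ attains $\psi^\pm$, or that $g^\pm=0$. Abstain wherever two hypotheses consistent with $S$ disagree, and otherwise output their common label. This model never outputs a wrong label. By exchangeability, its expected loss is at most $z_1^\pm(n_S+1)$. This is at most $\psi^\pm$ in the first case and tends to $0$ in the second. ∎
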